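# A deterministic strongly polynomial simplex method for fractional network flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic pivot rule with which the primal network simplex method minimizes a ratio of affine functions, with positive denominator, over a bounded flow polytope. On a network with $n$ nodes and $m$ arcs it makes $O(n^3m^4\log^3 m)$ pivots, degenerate ones included, from any feasible basis and for arbitrary real data. The bound is $O(k^5n^3m^4\log^3 m)$ for monotonic objectives whose level hyperplanes are generated by a weak Chebyshev system of $k+1$ functions, such as the rate of return of a conventional cash flow. In contrast, the sum of a ratio and a linear function can force exponentially many steps on every method that moves between adjacent vertices without increasing the objective.

*Keywords:* Network flows; Linear fractional programming; Simplex method; Degeneracy; Strongly polynomial algorithms

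## 1. Introduction

Minimum cost flow is one of the few broad classes of linear programs for which a polynomial primal simplex method is known. Orlin [15] gave a deterministic rule whose number of pivots is bounded by a polynomial in the size of the network. Other polynomial results include randomized algorithms for totally unimodular programs [5] and rules for 0–1 polytopes [4,17]. The bounds of [10,11] apply to general linear programs, but depend on the ratio between the largest and smallest positive coordinates of the vertices.

The simplex method is also correct for some nonlinear objectives. Martos extended it to linear fractional functions [12] and then to quasi-monotonic functions [13]. Its version for fractional transportation problems is textbook material [3]. Kabadi and Punnen [8] asked for which fractional programs the method is polynomial, and proved a bound of $O(n^3m^5\log^4 n)$ pivots for the fractional assignment problem. Their proof depends on the vertices being 0–1 vectors, so that every non-degenerate step has unit length. In this paper we allow arbitrary supplies and capacities.

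Let $G=(V,E)$ be a connected directed graph without loops, with $n\ge2$ nodes and $m\ge n$ arcs. Given real supplies $b_i$ and capacities $0<u_e\le\infty$, let

$$P=\Big\{x\in\mathbb R^E:\ \sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=b_i\ \ (i\in V),\quad 0\le x\le u\Big\}.$$

We assume throughout that $P$ is nonempty and bounded. The *linear fractional flow problem* is

$$\text{LFFP:}\qquad \text{Minimize } f(x)=\frac{c_0+cx}{d_0+dx}\quad\text{subject to } x\in P,$$

where the denominator is positive on $P$.

Our analysis covers a wider class of objectives. We say that $f$ has *order* $k\ge1$ if there are an interval $I\supseteq f(P)$, affine functions $a=(a_0,\dots,a_k)$ on $\mathbb R^E$, and real functions $\varphi=(\varphi_0,\dots,\varphi_k)$ on $I$ with the following properties.

**(A)** For all $x\in P$ and $\lambda\in I$, the number $g(x,\lambda)=\varphi(\lambda)\cdot a(x)$ has the same sign (positive, zero or negative) as $f(x)-\lambda$.

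**(B)** Every linear combination of $\varphi_0,\dots,\varphi_k$ changes sign at most $k$ times on $I$.

Property (A) makes the level sets of $f$ hyperplane sections of $P$. Property (B) is the weak Chebyshev condition. Here are three examples.

- The objective of LFFP has order 1, with $g(x,\lambda)=c_0+cx-\lambda(d_0+dx)$.
- Suppose that an outlay $a_0(x)>0$ yields payments $a_j(x)\ge0$, not all zero, at times $\tau_1,\dots,\tau_k>0$. The internal rate of return is the root of $\sum_{j\ge1} a_j(x)e^{-\lambda\tau_j}-a_0(x)$, and it has order $k$.
- Suppose that $0\notin P$. The flow-weighted expectile of the arc costs is the root of $\sum_e x_e\,\ell(c_e-\lambda)$, where $\ell(0)=0$ and $\ell$ is linear with positive slope on each side of zero. It has order $m+1$.

If $f$ has order $k$ then so does $-f$, so maximization is included.

LFFP can be solved in strongly polynomial time by parametric search [14], but that is not a simplex method. The Charnes–Cooper transformation [6] gives a linear program with a dense row and a dense column, to which Orlin's theorem does not apply. One could run Orlin's algorithm inside Newton's method [16], but its pivots may then increase the ratio. The difficulty is that the costs which decide whether an arc may enter change after every non-degenerate pivot.

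We show that a deterministic rule minimizes any objective of order $k$ over $P$ in $O(k^5n^3m^4\log^3m)$ pivots (Theorem 10). Every entering arc has negative reduced cost at the solution current at that moment. We know of no earlier published polynomial bound for the simplex method on LFFP, even for transportation problems. The idea of the proof is that the cost vector, however often it changes, turns through a total angle of at most $\pi k$ in any system of coordinates. We use this twice, once with coordinates taken from cycles and once with coordinates taken from vertices. Section 4 shows that no pivot rule is polynomial once a linear term is added to the ratio.

## 2. The simplex method and the complexity of a round

Let $w(\lambda)\in\mathbb R^E$ be the vector of coefficients of $x$ in $g(x,\lambda)$. For LFFP this is $c-\lambda d$. Each arc $e$ has two orientations, whose costs under a vector $w$ are $w_e$ and $-w_e$. A *cycle* is a simple cycle of the underlying graph together with a direction of traversal, and $w(C)$ denotes the cost of the cycle $C$.

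A basis consists of a spanning tree $T$ and a choice of a finite bound for each non-tree arc [1]. We call both orientations of a tree arc *residual*. For a non-tree arc, only the orientation that moves it away from its bound is residual. That orientation closes a cycle $C$ with $T$, and its *reduced cost* at the basic feasible solution $x$ is the cost of $C$ under $w(f(x))$. A *simplex pivot* selects an arc of negative reduced cost and sends as much flow as possible around its cycle.

**Lemma 1** (cf. [12,13]). *A non-degenerate simplex pivot strictly decreases $f$. If no reduced cost is negative, the current solution is optimal.*

**Proof.** Let $\lambda=f(x)$, so that $g(x,\lambda)=0$. A non-degenerate pivot leads to $x'$ with $g(x',\lambda)<0$. If no reduced cost is negative, then $x$ minimizes $g(\cdot,\lambda)$ over $P$. Both claims now follow from (A). ■

Similarly, if $\lambda^*$ is the least value of $f$ at a vertex, then $g(\cdot,\lambda^*)\ge0$ on $P$. Hence $\lambda^*$ is the optimal value.

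Ties for the leaving arc are broken by a perturbation. Number the arcs of the initial tree $1,\dots,n-1$. Add $\delta2^j$ to the flow on arc $j$ if that flow is zero, and subtract $\delta2^j$ otherwise. Change the supplies accordingly, and call the resulting polytope $P^\delta$.

In any basis, the flow on a tree arc changes by $\delta$ times a nonempty signed sum of distinct powers of two, which is nonzero. So for small $\delta>0$, every feasible basis of $P^\delta$ is non-degenerate and is feasible for $P$. We take the leaving arc from the ratio test in $P^\delta$. This is a lexicographic comparison and needs no numerical value of $\delta$. The objective $f$ is always evaluated at the unperturbed solution.

The rule maintains a set $S\supseteq T$ of *free* arcs, and only free arcs may enter. Let $F(S)$ be the face of $P$ on which the other arcs stay at their current bounds. Define $F^\delta(S)\subseteq P^\delta$ in the same way. From now on, residual arcs are understood to be free.

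We first describe a procedure for a fixed cost vector $w$. It is a scaling phase of Orlin's premultiplier algorithm [15]. We include a proof because we need a lower bound on how negative each pivot cycle is.

For node potentials $y$, write $w^y(i,j)=w(i,j)-y_i+y_j$. Let $T$ be rooted at some node. We call $y$ *$\varepsilon$-valid* if

- (i) $w^y(i,j)\ge-\varepsilon$ for every residual arc $(i,j)$, and
- (ii) $w^y(i,j)\le0$ for every tree arc oriented towards the root.

A *phase* starts from $\varepsilon$-valid potentials $y^0$. Put $q=\varepsilon/4$ and $\sigma_i=y_i-y^0_i$. Let $R$ be the set of nodes whose tree path to the root uses only arcs with $w^y=0$. While some $\sigma_i$ is zero, perform the first applicable step below.

*Pivot.* Suppose that a non-tree residual arc $(i,j)$ has $i\in R$, $\sigma_i\in q\mathbb Z$ and $w^y(i,j)\le-q$. Move the root to $i$ and let $(i,j)$ enter. If $(l,l')$ is the leaving arc, oriented along the pivot cycle, make $l$ the root. The leaving arc may be $(i,j)$ itself.

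*Raise.* Increase $y$ uniformly on $R$ until $R$ grows or some $\sigma_i$ with $i\in R$ reaches the next multiple of $q$.

**Lemma 2.** *A phase ends after at most $16nm$ pivots, with $\varepsilon/2$-valid potentials. Each pivot cycle $C$ satisfies $w(C)\le-\varepsilon/4$.*

**Proof.** A raise preserves (ii), because it stops when a tree arc into $R$ reaches zero. Moving the root within $R$ also preserves (ii). The pivot cycle then consists of $(i,j)$ and the tree path from $j$ to the root $i$, so its cost is at most $-q$. If the tree changes, $j$ becomes the parent of $i$, the node $l$ loses its parent, and all other parents stay the same. Thus (ii) continues to hold.

We record two facts about a pivot. The only arc that becomes residual is $(j,i)$, and it has $w^y>0$. The only new non-tree residual arc is $(l',l)$, and it has $w^y\ge0$.

If $\sigma_i=0$, the first fact shows that the residual arcs out of $i$ still satisfy (i). Suppose that $\sigma_i>0$, and consider the last raise that began with $i\in R$ and $\sigma_i\in q\mathbb Z$. At that time the tree arcs out of $i$ had $w^y\ge0$, and the other residual arcs out of $i$ had $w^y>-q$. Since then $y_i$ has grown by at most $q$. Hence all residual arcs out of $i$ have $w^y\ge-2q$. So (i) holds throughout, and it holds with $\varepsilon/2$ when the phase ends.

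Next we bound $\sigma$. Let $X$ be a nonempty proper subset of $V$. We claim that some currently residual arc $(i,j)$ leaves $X$ and has a reverse that was residual at the start of the phase. Compare the initial and current perturbed flows. If they differ on the cut, their difference is a circulation that crosses the cut in both directions, and this gives the required arc. If they agree on the cut, take a current tree arc in the cut. Its flow lies strictly between its bounds, so it was also a tree arc initially.

For this arc,

$$-\varepsilon\le w^y(i,j)=w^{y^0}(i,j)-\sigma_i+\sigma_j\le\varepsilon-\sigma_i+\sigma_j .$$

Taking for $X$ the upper level sets of $\sigma$, we see that consecutive values of $\sigma$ differ by at most $2\varepsilon$. While some value is zero, all values are therefore at most $8(n-1)q$.

By the second fact, $\sigma_i$ grows by at least $q$ between two entries of the same oriented arc $(i,j)$. Each of the $2m$ oriented arcs thus enters at most $8n$ times. Finally, $R$ grows at most $n$ times between pivots, and $O(n^2)$ raises stop at a multiple of $q$. So the phase ends. ■

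An *attempt* begins by setting $\mu=f(x)$ and $w=w(\mu)$, which it then keeps fixed. It computes

$$\nu=\max\{w(C)/|C| : C\text{ is a cycle in }S\}\ge0 .$$

If $\nu=0$, it removes any non-tree arc from $S$ and ends.

Otherwise it chooses potentials with $w^y=0$ on $T$. These are $\varepsilon$-valid for $\varepsilon=n\nu$. It runs phases, halving $\varepsilon$ after each, until $\varepsilon\le\nu/n$. It then removes from $S$ an arc having an orientation with $w^y\ge\nu$.

Before each pivot, the attempt checks that the pivot cycle has negative cost under $w(f(x))$, where $x$ is the current solution. If it does not, the pivot is not made and the attempt *fails*. The current basis is kept and $S$ is unchanged. Consequently every pivot that is made is a simplex pivot.

**Lemma 3.** *An attempt makes $O(nm\log n)$ pivots, and every cycle it proposes has $w(C)<-\nu/(4n)$. If it does not fail, it removes a non-tree arc from $S$. This removal changes neither the minimum of $wx$ over $F(S)$ nor its minimum over $F^\delta(S)$.*

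**Proof.** If $\nu=0$, every cycle in $S$ has cost zero, so $wx$ is constant on both faces. Let $\nu>0$. There are $\lceil2\log_2n\rceil$ phases, each with $\varepsilon>\nu/n$. Lemma 2 gives the first assertion.

The rest is the arc-fixing argument of Tardos [18]. A cycle of mean cost $\nu$ contains an oriented arc $e$ with $w^y(e)\ge\nu$. For any such $e$, the reverse has $w^y\le-\nu<-\varepsilon$ and is not residual. So $e$ is a non-tree residual arc. Every residual cycle through $e$ costs at least $\nu-(n-1)\nu/n>0$.

Let $x'$ be a point of either face that differs on $e$ from the corresponding basic solution $x$. A conformal decomposition of $x'-x$ contains a residual cycle through $e$. Removing this cycle flow from $x'$ gives a cheaper point of the same face. Thus every minimizer has $e$ at its current bound. ■

We can now state the method. A *stage* repeats attempts until one does not fail. A *round* sets $S=E$ and performs $p=m-n+1$ stages, after which $S=T$. The method performs rounds until no arc of $E$ has negative reduced cost.

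To count failures we need some notation. Let $B=(z_1,\dots,z_r)$ be linearly independent vectors in $\mathbb R^{k+1}$, and write

$$\big(\varphi(\lambda)\cdot z_1,\dots,\varphi(\lambda)\cdot z_r\big)=\rho(\lambda)\,\gamma(\lambda).$$

Here $\rho(\lambda)$ is the Euclidean length of the vector on the left, and the unit vector $\gamma(\lambda)$ is defined when $\rho(\lambda)>0$. If $z=\sum_j\alpha_jz_j$, then

$$\varphi(\lambda)\cdot z=\rho(\lambda)\;\alpha\cdot\gamma(\lambda).\tag{1}$$

The next lemma is a discrete form of Crofton's formula.

**Lemma 4.** *If $\mu_1\ge\dots\ge\mu_N$ are points of $I$ at which $\rho>0$, then*

$$\sum_{i=1}^{N-1}\|\gamma(\mu_i)-\gamma(\mu_{i+1})\|\le\pi k .$$

**Proof.** Let $\omega$ be a uniformly random unit vector in $\mathbb R^r$, and let $\theta_i$ be the angle between $\gamma(\mu_i)$ and $\gamma(\mu_{i+1})$. Their inner products with $\omega$ have opposite signs with probability $\theta_i/\pi$. By (1) and (B), this happens for at most $k$ values of $i$, almost surely. Hence $\sum_i\theta_i\le\pi k$, and a chord is no longer than its arc. ■

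A *maximum volume basis* of a finite set of vectors is a basis of its span, chosen from the set, that spans a parallelotope of largest volume. By Cramer's rule, every vector of the set has coordinates in $[-1,1]$ in such a basis.

**Lemma 5.** *A stage contains at most $4\pi k(k+1)n^2+2$ attempts.*

**Proof.** The set $S$ is fixed until the stage ends. For each cycle $C$ in $S$, let $z_C\in\mathbb R^{k+1}$ be the change in $a(x)$ when $1/|C|$ units of flow are sent around $C$. Then $\varphi(\lambda)\cdot z_C$ is the mean cost of $C$ under $w(\lambda)$. If all $z_C$ vanish, the first attempt succeeds. Otherwise let $B$ be a maximum volume basis of these vectors, of size $r\le k+1$. For an attempt with parameter $\mu$ we have $\nu\ge\rho(\mu)/\sqrt r$, and $\nu>0$ implies $\rho(\mu)>0$.

Consider two consecutive failed attempts, with parameters $\mu\ge\mu'$. Both have $\nu>0$. Let $C$ be the cycle at which the first one failed, and let $\alpha$ be the coordinate vector of $z_C$. Then $\|\alpha\|\le\sqrt r$. The objective value at the moment of failure was $\mu'$, so Lemma 3 and (1) give

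$$\alpha\cdot\gamma(\mu)<-\frac1{4n^2\sqrt r},\qquad \alpha\cdot\gamma(\mu')\ge0 .$$

Therefore $\|\gamma(\mu)-\gamma(\mu')\|>1/(4n^2r)$. By Lemma 4 there are at most $4\pi krn^2$ such pairs. ■

Lemmas 3 and 5 together give the following bound.

**Theorem 6.** *For an objective of order $k$, a round consists of $O(k^2n^3m^2\log n)$ simplex pivots.*

## 3. A strongly polynomial bound

Different stages of a round fix arcs according to different cost vectors. A round therefore need not solve any single linear problem, and the usual analysis of Newton's method does not apply. We show instead that each round either turns the cost vector through a definite angle or changes the shape of the set of remaining vertices.

Let round $t$ start at $x^t$ and end at $x^{t+1}$. Put $\lambda_t=f(x^t)$, and let $U_t$ be the set of vertices $v$ of $P$ with $f(v)\le\lambda_t$. Let $r_t$ be the dimension of the span of $a(U_t)$. Let $\Delta_t$ be the volume of a maximum volume basis of $a(U_t)$, with $\Delta_t=1$ if $r_t=0$. The *type* of $t$ is the pair

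$$\big(r_t,\ \lfloor\log_2\Delta_t\rfloor\big).$$

The sets $U_t$ are nested, so the types are lexicographically non-increasing.

We first bound the number of types. The next two lemmas play the part of Goemans' lemma [16] and of its extension to ratios in [8]. They rest on the classical pigeonhole argument for distinct subset sums. Call a set $Q$ of vertices *dissociated* if the sums $\sum_{v\in Q'}a(v)$ are distinct for distinct subsets $Q'\subseteq Q$.

**Lemma 7.** *There is a number $M=O(m^2\log m)$, with $M\ge2$, such that every dissociated set has at most $M$ elements.*

**Proof.** Each coordinate of a vertex is a combination of the supplies and the finite capacities with coefficients in $\{-1,0,1\}$. Since $a$ is affine, the sum over $Q'$ is determined by $|Q'|$ and $\sum_{v\in Q'}v$. Hence

$$2^{|Q|}\le(|Q|+1)(2|Q|+1)^{m(n+m)},$$

which gives the bound. ■

**Lemma 8.** *There are $O(km^2\log^2m)$ types.*

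**Proof.** Scan the vertices of $P$ in non-decreasing order of $f$, and accept a vertex whenever the accepted set stays dissociated. Let $Q$ be the final accepted set. If $v$ is rejected, then $a(v)$ is a $\{-1,0,1\}$-combination of the vectors of vertices accepted earlier.

Each $U_t$ is an initial segment of this order. So every vector of $a(U_t)$ is a signed sum of at most $M$ vectors of $a(Q\cap U_t)$. In particular, $Q\cap U_t$ determines $r_t$. If $\Delta$ is the volume of a maximum volume basis of $a(Q\cap U_t)$, then multilinearity of the determinant gives

$$\Delta\le\Delta_t\le M^{k+1}\Delta .$$

There are at most $M+1$ different sets $Q\cap U_t$, and each allows at most $(k+1)\log_2M+2$ types. ■

Call round $t$ *regular* if $t$ and $t+1$ have the same type and $\lambda_{t+1}>\lambda^*$.

**Lemma 9.** *There are at most $2\pi k(k+1)$ regular rounds of each type.*

**Proof.** Fix a type that has a regular round, and let $U$ be the smallest of the sets $U_t$ of this type. Let $B=(a(v_1),\dots,a(v_r))$ be a maximum volume basis of $a(U)$, and define $\rho$ and $\gamma$ from $B$. An optimal vertex $v^*$ lies in $U$ and has $g(v^*,\lambda)<0$ for $\lambda>\lambda^*$. So $\rho(\lambda)>0$ for all such $\lambda\in I$.

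Let $t$ be a regular round of this type. The sets $a(U_t)$ and $a(U)$ have the same span, and $\Delta_t$ is less than twice the volume of $B$. By Cramer's rule, the vectors of $a(U_t)$ have coordinates in $[-2,2]$ in the basis $B$.

Let $\mu_i$ be the parameter of the successful attempt in stage $i$, and put $\mu_{p+1}=\lambda_{t+1}$. Then

$$\lambda_t\ge\mu_1\ge\dots\ge\mu_{p+1}>\lambda^* .$$

Write $\gamma_i=\gamma(\mu_i)$ and $g_i(x)=g(x,\mu_i)/\rho(\mu_i)$. By (1),

$$|g_{i+1}(v)-g_i(v)|\le2\sqrt r\,\|\gamma_{i+1}-\gamma_i\|\qquad\text{for all }v\in U_t.\tag{2}$$

Let $F_i$ be the face $F(S)$ after stage $i$, so that

$$P=F_0\supseteq F_1\supseteq\dots\supseteq F_p=\{x^{t+1}\}.$$

For $1\le i\le p+1$, let $h_i$ be the minimum of $g_i$ over $F_{i-1}$. Then $h_{p+1}=0$.

The numbers $g_1(v_1),\dots,g_1(v_r)$ are the coordinates of the unit vector $\gamma_1$. None is positive, because $f(v_j)\le\lambda_{t+1}\le\mu_1$. Therefore

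$$h_1\le-1/\sqrt r.\tag{3}$$

Let $i\le p$. By Lemma 3, the value $h_i$ is attained at a vertex $v$ of the smaller face $F_i$. Since $x^{t+1}\in F_i$, we have $g_i(v)\le g_i(x^{t+1})\le0$. Thus $f(v)\le\mu_i$, and so $v\in U_t$. Now (2) gives

$$h_{i+1}\le g_{i+1}(v)\le h_i+2\sqrt r\,\|\gamma_{i+1}-\gamma_i\| .$$

Adding these inequalities and using (3), we obtain

$$\sum_{i=1}^p\|\gamma_{i+1}-\gamma_i\|\ge\frac1{2r}.\tag{4}$$

The same basis $B$ serves for all regular rounds of this type, and their parameters form one non-increasing sequence. By Lemma 4, the left sides of (4) add up to at most $\pi k$ over these rounds. Since $r\le k+1$, the lemma follows. ■

It remains to count the rounds with $\lambda_{t+1}=\lambda^*$. After the first of these, any further round uses the cost vector $w(\lambda^*)$ in all its stages. By Lemma 3, it ends at a minimizer of this cost over $P^\delta$. As $P^\delta$ is non-degenerate, no reduced cost is then negative and the method stops. So there are at most two such rounds.

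Every other round is regular or changes the type. Lemmas 8 and 9 therefore give $O(k^3m^2\log^2m)$ rounds in all, and Theorem 6 bounds the pivots in each.

We also account for the work between pivots. The number $\nu$ is found in $O(nm)$ operations by Karp's algorithm [9], applied to both orientations of the free arcs. A phase has $O(n^2m)$ pivots and raises, each taking $O(m)$ operations. The bases $B$ and the types are used only in the analysis.

For LFFP with rational data, each $\mu$ is the objective value of a vertex, so $w(\mu)$ has polynomial encoding length. Within an attempt, normalize the initial potentials to vanish at the root. All potentials are then integer combinations of the entries of $w$ and of the smallest $q$, and have absolute value $O(n^2\max_e|w_e|)$. They too have polynomial length. This completes the proof of our main result.

**Theorem 10.** *Let $P$ be a nonempty bounded flow polytope as in Section 1, and let $f$ have order $k$. From any feasible basis, the deterministic method of Section 2 reaches a basis with no negative reduced cost, and hence an optimal solution, after*

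$$O(k^5n^3m^4\log^3m)$$

*simplex pivots, degenerate pivots included. Besides one evaluation of $w(f(x))$ at each vertex visited, it uses $O(k^5n^4m^5\log^3m)$ arithmetic operations. In particular, it is a strongly polynomial algorithm for LFFP and makes $O(n^3m^4\log^3m)$ pivots on that problem.*

The theorem concerns the rule constructed here and gives no bound for Dantzig's rule. Lemma 2 uses the tree structure of a network basis, so our proof does not cover general totally unimodular matrices. Lemma 4 uses (B), and we have not obtained a polynomial bound for objectives that satisfy only (A).

## 4. Complexity with an added linear term

The sum of a ratio and a linear function is the simplest sum of two ratios. We show that for such objectives a short improving path need not exist. The network is a version of Zadeh's [19], in the recursive form used by Disser and Skutella [7]. The idea of placing exponentially many vertices on a parabola to defeat all pivot rules appears in [2], for quadratic objectives over other polytopes.

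**Theorem 11.** *For every $h\ge1$ there are a bounded flow polytope with $2h+2$ nodes and $4h+2$ arcs, a vertex $x^0$, and an objective $\psi$ with the following properties. The function $\psi$ is the sum of an affine function and a ratio of affine functions with positive denominator, and all data have $O(h)$ bits. Consider any sequence of adjacent vertices that starts at $x^0$ and along which $\psi$ does not increase. If it ends at a vertex with no better neighbour, then it has at least $2^h$ steps.*

**Proof.** Let $N_0$ be a single arc $(s_0,t_0)$ of capacity 1 and cost 0. Obtain $N_i$ from $N_{i-1}$ by adding nodes $s_i,t_i$ and four arcs of capacity $2^{i-1}$. The arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ have cost 0. The arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ have cost $2^i-1$.

Let $\Phi$ be the piecewise linear function that agrees with $v(v-1)$ at the integers. We claim that for each real $v\in[0,2^i]$ the cheapest $s_i$–$t_i$ flow of value $v$ in $N_i$ is unique and costs $\Phi(v)$. This is clear for $i=0$.

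For $i\ge1$, suppose that a flow of value $v$ induces a flow of value $v'$ in $N_{i-1}$. The two costly new arcs together carry $v-v'$, and the other two together carry $v+v'$. Hence $v'\le\min\{v,2^i-v\}$, and by induction the cost is at least

$$\Phi(v')+(2^i-1)(v-v').$$

This is strictly decreasing in $v'$, since the slopes of $\Phi$ on $[0,2^{i-1}]$ are at most $2^i-2$. The choice $v'=\min\{v,2^i-v\}$ is feasible and determines the flow on the four new arcs. Substituting it gives the cost $\Phi(v)$, which proves the claim.

Add to $N_h$ an arc $(t_h,s_h)$ of capacity $2^h$ and cost 0, and let $P$ be the polytope of circulations. Write $v(x)$ for the flow on this arc and $cx$ for the total cost. For $j=0,\dots,2^h$, let $x^j$ be the cheapest circulation with $v(x)=j$. For $j<2^h$, the minimizers of $cx-2j\,v(x)$ form the segment $[x^j,x^{j+1}]$. So the $x^j$ are vertices, and consecutive ones are adjacent.

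No other two of them are adjacent. Suppose that two cheapest flows in $N_i$ have values differing by at least 2. If both values lie in the same closed half of $[0,2^i]$, the induced values in $N_{i-1}$ differ by the same amount. This cannot continue down to $N_0$, so at some level $i$ the values lie strictly on opposite sides of $2^{i-1}$. Both arcs of $N_i$ leaving $s_i$ then carry more in one flow than in the other. By flow conservation, the two circulations differ on at least three arcs at $s_i$. Adjacent vertices, however, differ on a single cycle.

Put $\eta=2^{-h-1}$ and

$$\psi(x)=\frac{cx-2+\eta}{v(x)+1}-v(x)+2=\frac{cx-v(x)\big(v(x)-1\big)+\eta}{v(x)+1}.$$

Then $\psi(x^j)=\eta/(j+1)$, which decreases strictly with $j$. Every other vertex $x$ is integral and is not the cheapest circulation of its value. Therefore

$$\psi(x)\ge\frac{1+\eta}{2^h+1}>\eta=\psi(x^0).$$

The sequence in the theorem must thus be $x^0,x^1,x^2,\dots$, and every $x^j$ with $j<2^h$ has a better neighbour. ■
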